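\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}

\title[Optimal error norms for the viscous Burgers equation]{Optimal error norms for the viscous Burgers equation under the mean-square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines the Lebesgue and Sobolev exponents for which the usual mean-square loss of a physics-informed neural network controls the error for the non-stationary viscous Burgers equation. The viscosity and the size of the data are arbitrary, and no bound is imposed on the network. In two dimensions, the square root of a small loss bounds the error in $L^p$ for $p<7/3$, in $L^2(0,T;H^s)$ for $s<1/4$, and in the energy norm away from the boundary. At $p=7/3$ and $s=1/4$, the error can tend to infinity while the loss tends to zero. In three dimensions, the critical exponents are $p=2$ and $s=0$: there are networks with vanishing loss whose errors blow up in $L^p$, for every $p>2$, on every open subset of space-time. All four thresholds are strictly below those of the heat equation.
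\end{abstract}
\maketitle

\noindent\textbf{MSC Classification (2020).} 65M15 $\cdot$ 68T07 $\cdot$ 35K58 $\cdot$ 35B45.

\section{Introduction}
The viscous Burgers equation is the simplest model in which diffusion competes with nonlinear transport, and it is a standard test for physics-informed neural networks (PINNs). On a bounded domain $\Omega\subset\R^d$, $d\in\{2,3\}$, with boundary $\Gamma$, it reads
\begin{equation}\label{eq:B}
\left\{\begin{aligned}
&\partial_tu-\nu\Delta u+\sum_{i=1}^du\,\partial_iu=f&&\text{in }Q=\Omega\times(0,T),\\
&u=0&&\text{on }\Sigma=\Gamma\times(0,T),\\
&u(\cdot,0)=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
A network $v$ is trained by reducing a sampled version of the mean-square loss
\begin{equation}\label{eq:loss}
\E(v)^2=\Big\|\partial_tv-\nu\Delta v+\sum_{i=1}^dv\,\partial_iv-f\Big\|_{L^2(Q)}^2+\|v\|_{L^2(\Sigma)}^2+\|v(\cdot,0)-u_0\|_{L^2(\Omega)}^2 .
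\end{equation}

\subsection{Motivation}
Akram, Gautam, Verma and Mohan \cite[Theorem 5.1]{AGVM} estimate $v-u$ in the energy space $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, with the same result for $d=2$ and $d=3$. Their theorem measures the boundary values in $H^{1/2,1/4}(\Sigma)$, whereas their algorithm \cite[Figure 1]{AGVM} uses \eqref{eq:loss}. This suggests the following question.

\smallskip
\emph{How much of the energy estimate survives for the loss that is actually minimized, and does it survive at least away from the boundary?}
\smallskip

For the heat equation, an $L^2$ boundary error costs half a derivative near $\Gamma$ and nothing in the interior. One might expect the same for \eqref{eq:B} once the loss is small. However, a boundary error that is small in $L^2(\Sigma)$ may have a very large amplitude, and in \eqref{eq:B} the amplitude is also the speed. Such an error enters $\Omega$ as a thin, fast jet. We show that these jets determine the answer, and that it is different in two and three dimensions.

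\subsection{Literature survey}
On smooth domains, the heat equation maps boundary data in $L^2(\Sigma)$ to solutions in $H^{1/2,1/4}(Q)$, a space contained in $L^{2(d+2)/(d+1)}(Q)$; see \cite[Chapter 4]{LM}. M\"uller and Zeinhofer \cite{MZ} showed that $H^{1/2}$ is the best Sobolev norm controlled by the mean-square loss for the Poisson equation. Zeinhofer, Masri and Mardal \cite{ZMM} added an interior $H^2$ estimate and treated many other linear problems, including parabolic ones, with constants independent of the network. These are the closest results to ours.

For viscous conservation laws and the Navier--Stokes equations, the estimates of \cite{MM,DJM} have constants that depend on norms of the network. The stationary estimate with an $L^2(\Gamma)$ penalty in \cite[Theorem 3.4]{AGVM} likewise assumes an $H^2$ bound. We know of no earlier work that identifies the optimal exponents for \eqref{eq:B}--\eqref{eq:loss}.

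Several of our tools adapt known ideas. The test function of Section \ref{sec:entropy} combines an exponential boundary layer, familiar from the boundary theory of conservation laws \cite{Otto}, with a dependence on the value of the solution, as in the kinetic formulation \cite{LPT}. Section \ref{sec:level} uses a weighted multidimensional version of the interaction functional of Bony and Varadhan; see \cite{GP} for its use in one dimension. The jets are modelled on the source-type solutions of Escobedo, V\'azquez and Zuazua \cite{EVZ}, and the pointwise bound \eqref{eq:Z} follows their argument. The quadratic flux is known to be critical for the scaling of those solutions when $d=3$; see \cite[Remark 1.2]{EIQ}.

\subsection{Contributions}
We say that the loss \emph{controls} a norm if that norm of $v-u$ is at most $C\E(v)$ for all networks with $\E(v)\le1$. The table lists the controlled norms, for $p\ge1$ and $s\ge0$, next to what the linear theory provides.
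\begin{center}
\begin{tabular}{lccc}
\hline
&$L^p(Q)$&$L^2(0,T;H^s(\Omega))$&interior energy norm\\
\hline
heat, $d=2$&$p\le8/3$&$s\le1/2$&yes\\
Burgers, $d=2$&$p<7/3$&$s<1/4$&yes\\
heat, $d=3$&$p\le5/2$&$s\le1/2$&yes\\
Burgers, $d=3$&$p\le2$&$s=0$&no\\
\hline
\end{tabular}
\end{center}
The Burgers rows are exact for every $\nu>0$, every convex or $C^2$ domain, and all data $f\in L^2(Q)$, $u_0\in H_0^1(\Omega)$. Starting from an $L^2(Q)$ bound (Corollary \ref{cor:basic}), we prove the following.
\begin{itemize}
\item\textbf{Sharp exponents in two dimensions.} The estimates hold for $p<7/3$ and $s<1/4$, and also in weak $L^{7/3}$ (Theorem \ref{thm:2d}). In both strong endpoint norms, the error can diverge while the loss tends to zero (Theorem \ref{thm:bad2}).
\item\textbf{Blow-up everywhere in three dimensions.} One sequence of networks with vanishing loss has errors that diverge in $L^p$, for all $p>2$, on every open subset of $Q$ (Theorem \ref{thm:bad3}).
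\item\textbf{Interior estimates.} For $d=2$, the full energy estimate holds on compact subsets of $\Omega$. For $d=3$, it is restored by adding $\int_\Sigma|v|^q$ to the loss, with any $q>2$ (Theorem \ref{thm:int}).
\end{itemize}
These are statements about the functional \eqref{eq:loss}. We do not study quadrature errors or the behaviour of a particular optimizer.

\section{Functional setting and preliminaries}

\subsection{Functional setting}
Throughout, $\Omega$ is bounded, and either convex or of class $C^2$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $a_\pm=\max\{\pm a,0\}$, and $\delta(x)=\operatorname{dist}(x,\Gamma)$, so that $|\nabla\delta|=1$ a.e. Let
\[
W=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)).
\]
Since $W$ embeds in $C([0,T];H^1(\Omega))\cap L^2(0,T;L^\infty(\Omega))$, the functional $\E$ is continuous on $W$. For $f\in L^2(Q)$ and $u_0\in H_0^1(\Omega)$, problem \eqref{eq:B} has a unique solution $u\in W$ \cite[Theorem 4.6]{AGVM}, which is fixed from now on.

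Let $\mathcal F$ be the set of $\tanh$ networks of arbitrary size in the variables $(x,t)$. Every smooth function is a limit of such networks in $C^2$ on compact sets \cite[Theorem 4.1]{Pinkus}. Restrictions of functions in $C_c^\infty(\R^{d+1})$ are dense in $W$, and hence so is $\mathcal F$. All our upper bounds are proved for arbitrary $v\in W$.

We rotate $(1,\dots,1)$ to $\sqrt d\,e_1$ and replace $u$ by $\sqrt d\,\nu^{-1}u(x,t/\nu)$. This changes the terms of \eqref{eq:loss} by constant factors, so we may assume that the equation is
\[
\mathcal N(u):=\partial_tu-\Delta u+u\,\partial_1u=f,\qquad x=(x_1,y)\in\R\times\R^{d-1}.
\]
The error $w=v-u$ and the residual $R=\mathcal N(v)-f$ satisfy
\begin{equation}\label{eq:w}
\partial_tw-\Delta w+w\,\partial_1w+\partial_1(uw)=R,\qquad
\E(v)^2=\|R\|_{L^2(Q)}^2+\|w\|_{L^2(\Sigma)}^2+\|w(0)\|^2.
\end{equation}
This equation keeps its form when $x_1,u,w,R$ all change sign. Thus every estimate for $w_+$ also holds for $w_-$.

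The positive constants $C,c$ may depend on $\Omega$, $T$, $\nu$, $\|u\|_{L^2(0,T;L^\infty(\Omega))}$, and the exponents and subdomains in a statement. They never depend on $v$.

\subsection{Some useful inequalities}
\begin{Lemma}\label{lem:hardy}
For $\phi\in H^1(\Omega)$,
\begin{align}
\int_\Omega|\phi|&\le C\int_\Omega\delta\,(|\phi|+|\nabla\phi|),\label{eq:H1}\\
\|\phi\|_{H^{1/2}(\Omega)}^2&\le C\int_\Omega\delta\,(\phi^2+|\nabla\phi|^2).\label{eq:H2}
\end{align}
\end{Lemma}
\begin{proof}
A partition of unity and bi-Lipschitz charts reduce the claim to the half-space $\{x_d>0\}$. Put $\tilde\phi(x,\sigma)=\phi(x+\sigma e_d)$ on $\{x_d>0,\ \sigma>0\}$. By Fubini's theorem, $\|\tilde\phi\|_{W^{1,p}}^p\le C\int x_d(|\phi|^p+|\nabla\phi|^p)$ for $p=1,2$. The trace of $\tilde\phi$ on $\{\sigma=0\}$ is $\phi$, and the trace operator maps $W^{1,1}$ to $L^1$ and $H^1$ to $H^{1/2}$.
\end{proof}

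\begin{Lemma}\label{lem:dist}
For $0\le\phi\in H^1(\Omega)$, we have $\int_\Omega\nabla\delta\cdot\nabla\phi\ge-C\int_\Omega\phi-C\int_\Gamma\phi$.
\end{Lemma}
\begin{proof}
The domain satisfies a uniform exterior ball condition, with some radius $\rho_0$. Hence $\delta(x)$ is the infimum of $|x-a|-\rho_0$ over the centres $a$ of exterior balls of that radius. It follows that $\delta-|x|^2/(2\rho_0)$ is locally concave, so $\Delta\delta\le d/\rho_0$ in $\mathcal D'(\Omega)$. For $0\le\phi\in C^1(\overline\Omega)$, testing with $\phi\min\{\delta/\sigma,1\}$ gives
\[
\int_\Omega\min\{\delta/\sigma,1\}\nabla\delta\cdot\nabla\phi+\frac1\sigma\int_{\{\delta<\sigma\}}\phi\ge-\frac d{\rho_0}\int_\Omega\phi .
\]
As $\sigma\to0$, the upper limit of the second term is at most $C\int_\Gamma\phi$. The general case follows by density.
\end{proof}

Finally, let $0\le\phi\in H^1(\R^k)$ have compact support and satisfy $|\nabla\phi|\le\sqrt\phi\,\kappa$. The Gagliardo--Nirenberg inequality, applied to $\sqrt\phi$, gives
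\begin{equation}\label{eq:GN}
\int_{\R^k}\phi^{1+2/k}\le C\Big(\int_{\R^k}\phi\Big)^{2/k}\int_{\R^k}\kappa^2 .
\end{equation}

\section{A priori estimates for the error equation}
This section prepares the upper bounds. Its results hold in both dimensions.

\subsection{A weighted entropy estimate}\label{sec:entropy}
The trace of $w$ is controlled only in $L^2(\Sigma)$, so it has no bounded lifting to the energy space. We use instead a test function that vanishes on $\Gamma$ and has a boundary layer of width $1/w$.

Let $\theta\in C^1([0,\infty))$ be concave and non-decreasing, with $1\le\theta(k)\le2+k$. Define
\[
\varphi(\delta,k)=\theta(k)\big(1-e^{-2\delta k}\big),
\]
and denote its partial derivatives by $\varphi_\delta$ and $\varphi_k$. Outside integrals in $k$, these functions are evaluated at $(\delta(x),w_+(x,t))$. We set
\[
\Phi=\int_0^{w_+}\varphi\,dk,\qquad\Psi=\int_0^{w_+}k\varphi\,dk,\qquad
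P=\int_0^{w_+}\varphi_\delta\,dk,\qquad S=\int_0^{w_+}k\varphi_\delta\,dk .
\]

\begin{Proposition}\label{prop:entropy}
For every $v\in W$, with $C$ independent of $\theta$,
\[
\sup_{t\in[0,T]}\int_\Omega\Phi+\int_Q\Big(\varphi_k|\nabla w_+|^2+S+w_+^2\theta(w_+)\Big)\le C\Big(\E(v)^2+\int_\Sigma v^2\theta(|v|)\Big).
\]
\end{Proposition}
\begin{proof}
Since $k\theta'\le\theta$ and $e^{2\sigma}-1\ge2\sigma+2\sigma^2$ for $\sigma\ge0$, we have
\[
\delta\varphi_\delta\le\varphi,\qquad\delta^2k\varphi_\delta\le\varphi,\qquad\delta\varphi_\delta\le k\varphi_k\le2\varphi,\qquad\varphi\le Ck .
\]
Moreover, $\varphi/k^2$ and $\varphi_\delta/k^2$ are non-increasing in $k$. Therefore
\begin{equation}\label{eq:pt}
\begin{gathered}
w_+\varphi\le3\Phi,\qquad w_+\varphi_\delta\le3P,\qquad w_+^2\varphi_k\le6\Phi,\\
\delta P\le\Phi,\qquad\delta^2S\le\Phi,\qquad\varphi^2\le C\Phi,\qquad\Phi\le Cw_+^2 .
\end{gathered}
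\end{equation}
For a.e.\ $t$, the function $w(t)\in H^2(\Omega)$ is bounded. Hence $\varphi,\Phi,\Psi\in H_0^1(\Omega)$ and $P\in H^1(\Omega)$. As $\varphi_{\delta\delta}=-2k\varphi_\delta$, the chain rule gives
\begin{equation}\label{eq:chain}
\nabla\Phi=\varphi\nabla w+P\nabla\delta,\qquad\nabla\Psi=w\varphi\nabla w+S\nabla\delta,\qquad\nabla P=\varphi_\delta\nabla w-2S\nabla\delta .
\end{equation}
Put $Y=\int_\Omega\Phi$ and $D=\int_\Omega(\varphi_k|\nabla w_+|^2+S)$. By \eqref{eq:H1}, \eqref{eq:pt} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:P}
\int_\Omega P\le C\int_\Omega\big(\delta P+w_+\varphi_k|\nabla w_+|+\delta S\big)\le C\big(Y+\sqrt{DY}\big).
\end{equation}

Let $\omega=1+\sup_\Omega x_1-x_1\ge1$. Testing \eqref{eq:w} with $\omega\varphi$, we obtain
\[
\frac d{dt}\int_\Omega\omega\Phi+I_1+I_2+I_3=\int_\Omega R\,\omega\varphi\le\|R\|^2+CY,
\]
where $I_1,I_2,I_3$ come from $-\Delta w$, $w\partial_1w$ and $\partial_1(uw)$. Using \eqref{eq:chain} and Lemma \ref{lem:dist}, we find
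\begin{align*}
I_1&=\int_\Omega\omega\varphi_k|\nabla w_+|^2+\int_\Omega\omega\varphi_\delta\nabla\delta\cdot\nabla w-\int_\Omega\varphi\,\partial_1w\\
&=\int_\Omega\omega\big(\varphi_k|\nabla w_+|^2+2S\big)+\int_\Omega\nabla\delta\cdot\nabla(\omega P)+2\int_\Omega P\,\partial_1\delta\\
&\ge\int_\Omega\omega\big(\varphi_k|\nabla w_+|^2+2S\big)-C\int_\Omega P-C\int_\Gamma P .
\end{align*}
On $\Gamma$ we have $P=2\int_0^{v_+}k\theta(k)\,dk\le v^2\theta(|v|)$. The nonlinear term costs only half of the gain in $S$, because
\[
I_2=\int_\Omega\omega(\partial_1\Psi-S\,\partial_1\delta)\ge\int_\Omega\Psi-\int_\Omega\omega S .
\]
Finally, $I_3=-\int_\Omega uw\,\partial_1(\omega\varphi)$ satisfies
\[
|I_3|\le C\|u\|_{L^\infty(\Omega)}\int_\Omega w_+\big(\varphi+\varphi_k|\nabla w_+|+\varphi_\delta\big)\le C\|u\|_{L^\infty(\Omega)}\big(Y+\sqrt{DY}\big).
\]
With \eqref{eq:P} and Young's inequality, these bounds yield
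\[
\frac d{dt}\int_\Omega\omega\Phi+\frac D2+\int_\Omega\Psi\le C\big(1+\|u\|_{L^\infty(\Omega)}^2\big)Y+\|R\|^2+C\int_\Gamma v^2\theta(|v|).
\]
Since $Y(0)\le C\|w(0)\|^2$, Gronwall's inequality bounds $\sup_tY$, $\int_0^TD$ and $\int_Q\Psi$. Then \eqref{eq:P} bounds $\int_QP$. It remains to note that $2\Psi+P=2\int_0^{w_+}k\theta(k)\,dk\ge\frac23w_+^2\theta(w_+)$.
\end{proof}

\begin{Corollary}\label{cor:basic}
Let $v\in W$, $\E=\E(v)$ and $h=\min\{w_+,1/\delta\}$. Then $\|w\|_{L^2(Q)}\le C\E$, and
\begin{gather}
\sup_{t\in[0,T]}\int_\Omega w_+\min\{1,\delta w_+\}+\int_Q\big(h^3+\delta|\nabla h|^2\big)\le C\E^2,\label{eq:E1}\\
\int_{\{0<w<4\lambda,\ \lambda\delta>1\}}|\nabla w|^2\le C\lambda\E^2\qquad\text{for all }\lambda>0 .\label{eq:E2}
\end{gather}
\end{Corollary}
\begin{proof}
The choice $\theta=1$ gives the $L^2$ bound. For this choice, $\Phi\ge cw_+\min\{1,\delta w_+\}$ and $S\ge ch^3$. Where $\delta w_+<1$, we have $h=w_+$ and $\varphi_k\ge c\delta$. Elsewhere $\delta|\nabla h|^2=h^3$ a.e. This proves \eqref{eq:E1}. For \eqref{eq:E2}, take $\theta(k)=1+k/(k+\lambda)\le2$. Then $\varphi_k\ge1/(25\lambda)$ whenever $k\le4\lambda$ and $\lambda\delta>1$.
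\end{proof}

\subsection{The size of level sets}\label{sec:level}
The next lemma is the source of all gain beyond $L^2$. It uses the fact that large values of $w$ overtake smaller ones.

\begin{Lemma}\label{lem:level}
Let $\lambda>0$, and let $\zeta:\Omega\to[0,1]$ be Lipschitz with compact support. Set $A=\{(x,t)\in Q:w>\lambda,\ \zeta>0\}$, with time slices $A_t$, and
\[
m=\sup_t|A_t|+\int_A\Big(\frac{|\nabla w|^2}{\lambda^2}\one_{\{w<4\lambda\}}+|\nabla\zeta|^2+\lambda|\nabla\zeta|+\frac{|R|}\lambda\Big).
\]
Then, with $C$ independent of $\lambda$ and $\zeta$,
\[
\big|\{w>4\lambda,\ \zeta=1\}\big|\le Cm\,(m/\lambda)^{2/(d+1)} .
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: two balance laws.} Fix a non-decreasing function $\beta$ which is the square of a smooth function, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put
\[
\beta_1(k)=\beta(k/\lambda),\qquad\beta_2(k)=\beta(k/\lambda-2),\qquad B_i(k)=\int_0^k\sigma\beta_i'(\sigma)\,d\sigma .
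\]
Then $\beta_i'\le C\lambda^{-1}\sqrt{\beta_i}$, and
\begin{equation}\label{eq:speeds}
0\le B_1\le2\lambda\beta_1,\qquad3\lambda\beta_2\le B_2\le4\lambda\beta_2 .
\end{equation}
The functions $a_i=\zeta^2\beta_i(w)$, extended by zero, belong to $H^1(\R^d\times(0,T))$ and take values in $[0,1]$. It suffices to estimate $\int_Qa_1a_2$.

Write $G=uw\,e_1-\nabla w$. Multiplying \eqref{eq:w} by $\zeta^2\beta_i'(w)$, we get
\begin{equation}\label{eq:ai}
\partial_ta_i+\partial_1\big(\zeta^2B_i(w)\big)+\dv J_i=\mu_i,
\end{equation}
where
\[
J_i=\zeta^2\beta_i'G,\qquad\mu_i=2\zeta B_i\,\partial_1\zeta+G\cdot\big(2\zeta\beta_i'\nabla\zeta+\zeta^2\beta_i''\nabla w\big)+\zeta^2\beta_i'R .
\]
Let $\kappa=C\one_A\big(|u|+|\nabla\zeta|+\lambda^{-1}|\nabla w|\one_{\{w<4\lambda\}}\big)$ with $C$ large. Then
\[
|J_i|+|\nabla a_i|\le\sqrt{a_i}\,\kappa,\qquad|\mu_i|\le C\kappa^2+C\one_A\big(\lambda|\nabla\zeta|+\lambda^{-1}|R|\big).
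\]
Since $\int_Au^2\le\|u\|_{L^2(0,T;L^\infty)}^2\sup_t|A_t|$, we have
\begin{equation}\label{eq:m}
\sup_t\int_{\R^d}a_i+\int_Q\big(\kappa^2+|\mu_i|\big)\le Cm .
\end{equation}

\emph{Step 2: the interaction functional.} Let $U_1=\int_{-\infty}^{x_1}a_1$ and $U_2=\int_{x_1}^\infty a_2$, where the integration is in the first variable. Define the following functions of $(y,t)$:
\begin{gather*}
n=\int_\R(a_1+a_2)\,dx_1,\qquad\gamma=\frac1{\lambda^{-1}+n},\\
V=\int_\R a_2U_1\,dx_1=\int_\R a_1U_2\,dx_1,\qquad j=\int_\R\big(\sqrt{a_1}+\sqrt{a_2}\big)\kappa\,dx_1 .
\end{gather*}
They satisfy $U_i\le n$, $V\le n^2$, $\gamma n\le1$, $\gamma\le\lambda$, and
\begin{equation}\label{eq:j}
|\nabla_yn|\le j,\qquad|\nabla_yU_i|\le j,\qquad|\nabla_yV|\le nj,\qquad j^2\le2n\int_\R\kappa^2\,dx_1 .
\end{equation}
The function $I(t)=\int\gamma V\,dy$ is absolutely continuous, $0\le I\le Cm$, and
\[
I'=\sum_{i=1}^2\int_{\R^d}\psi_i\,\partial_ta_i,\qquad\psi_1=\gamma U_2-\gamma^2V,\quad\psi_2=\gamma U_1-\gamma^2V .
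\]
By \eqref{eq:j},
\[
|\psi_i|\le1,\qquad\partial_1\psi_1=-\gamma a_2,\qquad\partial_1\psi_2=\gamma a_1,\qquad|\nabla_y\psi_i|\le5\gamma j .
\]
For a.e.\ $t$, the function $\psi_i$ is bounded and locally in $H^1$. It is therefore an admissible test function in \eqref{eq:ai}, whose terms have compact support in $x$. Using \eqref{eq:speeds} and $a_i\le1$, we obtain
\[
I'\ge\lambda\int\gamma a_1a_2\,dx-2\int\gamma\sqrt{a_1a_2}\,\kappa\,dx-5\int\gamma j^2\,dy-\int\big(|\mu_1|+|\mu_2|\big)\,dx .
\]
Here $2\gamma\sqrt{a_1a_2}\,\kappa\le\frac\lambda2\gamma a_1a_2+2\kappa^2$ and $\int\gamma j^2\,dy\le2\int\kappa^2\,dx$. Integration in time and \eqref{eq:m} give
\begin{equation}\label{eq:inter}
\int_Q\frac{a_1a_2}{\lambda^{-1}+n}\le\frac{Cm}\lambda .
\end{equation}

\emph{Step 3: removing the weight.} Let $\alpha=2/(d+1)$, so that $1/(1-\alpha)=1+2/(d-1)$. We apply \eqref{eq:GN} to $n$ on $\R^{d-1}$ and to $a_i$ on $\R^d$. By \eqref{eq:m} and \eqref{eq:j},
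\[
\int_0^T\!\!\int n^{1/(1-\alpha)}\,dy\,dt\le Cm^{1/(1-\alpha)},\qquad\int_Qa_i^2\le\int_Qa_i^{1+2/d}\le Cm^{1+2/d}.
\]
H\"older's inequality, \eqref{eq:inter} and $\int a_1a_2\,dx_1\le n$ now show that
\[
\int_{\{n>1/\lambda\}}a_1a_2\le\Big(\int_{\{n>1/\lambda\}}\frac{a_1a_2}n\Big)^\alpha\Big(\int_0^T\!\!\int n^{1/(1-\alpha)}\,dy\,dt\Big)^{1-\alpha}\le Cm\,(m/\lambda)^\alpha .
\]
The integral of $a_1a_2$ over $\{n\le1/\lambda\}$ is at most $Cm\lambda^{-2}$ by \eqref{eq:inter}, and it is also at most $Cm^{1+2/d}$. The geometric mean of these two bounds, with weights $1/(d+1)$ and $d/(d+1)$, is $Cm(m/\lambda)^\alpha$.
\end{proof}

\section{Error estimates for the mean-square loss}

\subsection{Estimates up to the boundary}
In two dimensions, Lemma \ref{lem:level} improves on the $L^2$ bound. The first term in \eqref{eq:weak} below is the one present for the heat equation, and the second is due to convection.

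\begin{Theorem}\label{thm:2d}
Let $d=2$, $v\in W$ and $\E=\E(v)$. For all $\lambda>0$,
\begin{equation}\label{eq:weak}
\big|\{(x,t)\in Q:|v-u|>\lambda\}\big|\le C\Big(\frac{\E^{8/3}}{\lambda^{8/3}}+\frac{\E^{10/3}}{\lambda^{7/3}}\Big).
\end{equation}
If $\E\le1$, then for $1\le p<7/3$ and $0\le s<1/4$,
\[
\|v-u\|_{L^p(Q)}+\|v-u\|_{L^2(0,T;H^s(\Omega))}\le C\E .
\]
\end{Theorem}
\begin{proof}
Let $h$ be as in Corollary \ref{cor:basic}, and put $N(t)^2=\int_\Omega\delta(h^2+|\nabla h|^2)$. By \eqref{eq:E1}, both $\sup_t\int_\Omega\delta h^2$ and $\int_0^TN^2$ are at most $C\E^2$. Applying \eqref{eq:H1} to $h^2$ and \eqref{eq:H2} to $h$, we get
\[
\|h\|^2\le C\E N,\qquad\|h\|_{L^4(\Omega)}\le C\|h\|_{H^{1/2}(\Omega)}\le CN .
\]
Consequently,
\begin{equation}\label{eq:h}
\|h\|_{L^2(0,T;H^{1/2}(\Omega))}\le C\E,\qquad\int_Qh^{8/3}\le\int_0^T\|h\|^{4/3}\|h\|_{L^4(\Omega)}^{4/3}\,dt\le C\E^{8/3}.
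\end{equation}

We use Lemma \ref{lem:level} with $\zeta=\min\{(\lambda\delta-1)_+,1\}$. On $A$ we have $\delta w>1$, so that $|R|\le C|Rw|$ there, and $|A_t|\le C\E^2/\lambda$ by \eqref{eq:E1}. On the part of $A$ where $\nabla\zeta\ne0$, we have $h\ge\lambda/2$ and thus $|\nabla\zeta|^2+\lambda|\nabla\zeta|\le16h^3/\lambda$. Corollary \ref{cor:basic} therefore gives $m\le C\E^2/\lambda$, and
\[
\big|\{w>4\lambda,\ \lambda\delta\ge2\}\big|\le C\E^{10/3}\lambda^{-7/3}.
\]
The rest of $\{w>4\lambda\}$ lies in $\{h>\lambda/2\}$, which is estimated by \eqref{eq:h}. This proves \eqref{eq:weak}. If $\E\le1$ and $\lambda\ge\E$, its right-hand side is at most $C(\E/\lambda)^{7/3}$. The $L^p$ estimate follows by integration in $\lambda$.

For the Sobolev estimate, \eqref{eq:h} leaves only $g=w_+-h=(w-1/\delta)_+$ to be considered. For $\lambda\ge1$, let $g_\lambda=(\min\{w,\lambda\}-1/\delta)_+$. Where $g_\lambda>0$, we have $h=1/\delta<\lambda$ and $|\nabla(1/\delta)|^2\le\lambda h^3$. Also, $0\le g-g_\lambda\le(w-\lambda)_+$. By Corollary \ref{cor:basic} and \eqref{eq:weak},
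\[
\|g_\lambda\|_{L^2(0,T;H^1(\Omega))}\le C\E\lambda^{1/2},\qquad\|g-g_\lambda\|_{L^2(Q)}\le C\E\lambda^{-1/6}.
\]
Interpolation yields $\|g_{2\lambda}-g_\lambda\|_{L^2(0,T;H^s(\Omega))}\le C\E\lambda^{(4s-1)/6}$. For $s<1/4$, this is summable over $\lambda=1,2,4,\dots$, which completes the proof.
\end{proof}

\subsection{Interior estimates}
Away from $\Gamma$, Lemma \ref{lem:level} can be iterated. It turns any integrability beyond $L^2$ into the energy estimate.

\begin{Theorem}\label{thm:int}
Let $\Omega'\Subset\Omega$, $v\in W$ and $0<\varepsilon\le1$. Assume that either
\begin{itemize}
\item[(a)] $d=2$ and $\E(v)\le\varepsilon$, or
\item[(b)] $d=3$ and $\E(v)^2+\int_\Sigma|v|^q\le\varepsilon^2$ for a fixed $q>2$.
\end{itemize}
Then
\[
\sup_{t\in[0,T]}\|v(t)-u(t)\|_{L^2(\Omega')}^2+\int_0^T\|\nabla(v-u)(t)\|_{L^2(\Omega')}^2\,dt\le C\varepsilon^2 .
\]
\end{Theorem}
\begin{proof}
Call $p\in(2,3]$ \emph{admissible} if the hypothesis implies $\int_0^T\!\int_{\Omega''}|w|^p\le C\varepsilon^2$ for every $\Omega''\Subset\Omega$. In case (a), $p=9/4$ is admissible by Theorem \ref{thm:2d}. In case (b), $p=\min\{q,3\}$ is admissible by Proposition \ref{prop:entropy} with $\theta(k)=(1+k)^{p-2}$.

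Let $p$ be admissible. Define $\eta$ by $\eta''(k)=(1+|k|)^{p-3}$ and $\eta(0)=\eta'(0)=0$, and put $\Xi(k)=\int_0^k\sigma\eta'(\sigma)\,d\sigma$. Then
\[
k^2\eta''\le k\eta'\le2\eta\le k^2,\qquad|\Xi(k)|\le C|k|^p .
\]
For $\zeta\in C_c^\infty(\Omega)$, testing \eqref{eq:w} with $\zeta^2\eta'(w)$ gives
\begin{align*}
&\frac d{dt}\int_\Omega\zeta^2\eta+\int_\Omega\zeta^2\eta''|\nabla w|^2\\
&\quad=\int_\Omega\Big(\eta\,\Delta\zeta^2+(\Xi+uw\eta')\,\partial_1\zeta^2+\zeta^2uw\eta''\partial_1w+\zeta^2R\eta'\Big)\\
&\quad\le\frac12\int_\Omega\zeta^2\eta''|\nabla w|^2+C\|u\|_{L^\infty(\Omega)}^2\int_\Omega\zeta^2\eta+C_\zeta\int_{\operatorname{supp}\zeta}\big(w^2+|w|^p+R^2\big).
\end{align*}
By Gronwall's inequality, for every $\Omega''\Subset\Omega$,
\begin{equation}\label{eq:loc}
\sup_t\int_{\Omega''}\eta(w)+\int_0^T\!\!\int_{\Omega''}(1+|w|)^{p-3}|\nabla w|^2\le C\varepsilon^2 .
\end{equation}
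For $p=3$ this is the assertion, so it remains to show that $3$ is admissible.

Apply Lemma \ref{lem:level} with $\lambda\ge1$ and a fixed cut-off function $\zeta$. We have $\eta(k)\ge ck^{p-1}$ for $k\ge1$. On $A$ we also have $\lambda\le\lambda^{1-p}|w|^p$ and $|R|/\lambda\le\lambda^{-2}|Rw|$. Together with \eqref{eq:loc}, these give $m\le C\varepsilon^2\lambda^{1-p}$. Since $d\le3$,
\[
\big|\{|w|>4\lambda,\ \zeta=1\}\big|\le C\varepsilon^2\lambda^{1-p-2p/(d+1)}\le C\varepsilon^2\lambda^{-p-(p-2)/2}.
\]
The set $\{|w|\le4\}$ is handled by the $L^2$ bound. Hence $\min\{3,\,p+(p-2)/4\}$ is admissible, and we reach $3$ in finitely many steps.
\end{proof}

\section{Optimality of the error estimates}
We now add to a smooth approximation of $u$ a jet that changes neither its residual nor its initial value.

The exponents can be guessed as follows. A jet of mass $M$ and height $H$ has width $\sqrt t$ and length $Ht$ at time $t$. Hence $H\approx\sqrt M\,t^{-(d+1)/4}$. For $d=2$, the integral of its $p$-th power is about $MH^{p-1}$, which ceases to be integrable in time at $p=7/3$. For $d=3$, the length $Ht$ does not depend on $t$, so the jet advances during every dyadic interval of time. The proofs below do not rely on this heuristic.

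\subsection{Construction of the jets}
Let $B\Subset\Omega$ be a ball. There is a line through $B$, parallel to $e_1$, near which $\Gamma$ is a finite union of disjoint Lipschitz graphs over the variable $y$. For convex $\Omega$, any such line will do. For a $C^2$ domain, apply Sard's theorem to the projection $\Gamma\ni x\mapsto y$.

Place the origin at the first point where this line meets $\Gamma$. There are $\rho\in(0,1)$ and $L\ge1$ such that $\Gamma\cap\{|y|<\rho\}$ consists of finitely many $L$-Lipschitz graphs, and
\begin{equation}\label{eq:cones}
\{x_1<-L|y|,\ |y|<\rho\}\cap\overline\Omega=\emptyset,\qquad\{L|y|<x_1<\rho\}\subset\Omega .
\end{equation}
Fix a smooth $\chi\ge0$ of integral one, with compact support in $\{|x|<1,\ x_1<-L|y|\}$. Given $b\in C_c^\infty(\R^{d+1})$, $0<M\le1$ and $0<r<\rho$, let $z$ solve
\begin{equation}\label{eq:z}
\partial_tz-\Delta z+\partial_1\big(\tfrac12z^2+bz\big)=0\ \text{ in }\R^d\times(0,T),\qquad z(x,0)=Mr^{-d}\chi(x/r).
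\end{equation}
By the maximum principle and classical parabolic theory \cite[Chapters IV and V]{LSU}, $z$ is smooth and non-negative, and it decays rapidly in $x$ together with its derivatives. Thus, for $\psi$ with locally Lipschitz first derivatives and polynomial growth,
\begin{equation}\label{eq:test}
\frac d{dt}\int_{\R^d}z\psi=\frac12\int_{\R^d}z^2\partial_1\psi+\int_{\R^d}z\,(\partial_t\psi+\Delta\psi+b\,\partial_1\psi).
\end{equation}
In particular, $\int z\,dx=M$. By the \emph{mass} of a set at time $t$ we mean the integral of $z(t)$ over it. In this section, constants may also depend on $b$, $\chi$, $B$ and the line, but not on $M$ or $r$.

\begin{Lemma}\label{lem:jet}
Let $\sigma=t+r^4$ and $\tau=t+r^2$. Then
\begin{gather}
z(x,t)\le Z(y,t):=C\sqrt{M/\sigma}\;\tau^{-(d-1)/4}e^{-|y|^2/(8\tau)},\label{eq:Z}\\
\int_{\R^d}z\,\big(|y|^2+(x_1)_-^2\big)\,dx\le CM\tau,\label{eq:mom}\\
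\E(b+z)\le\E(b)+CM^{1/4}.\label{eq:cost}
\end{gather}
\end{Lemma}
\begin{proof}
By \eqref{eq:z}, $\mathcal N(b+z)=\mathcal N(b)$. Therefore $\xi=\partial_1(b+z)$ satisfies
\[
\partial_t\xi-\Delta\xi+(b+z)\partial_1\xi+\xi^2=\partial_1\mathcal N(b)\le C,\qquad\xi(\cdot,0)\le Cr^{-4}.
\]
A large multiple of $1/\sigma$ is a supersolution, and so
\begin{equation}\label{eq:ol}
\partial_1z\le C/\sigma .
\end{equation}
This means that $z(x_1-a,y,t)\ge z(x_1,y,t)-Ca/\sigma$ for $a>0$. Integrating the positive part in $a$, we get $z^2\le C\bar z/\sigma$, where $\bar z=\int z\,dx_1$. The function $\bar z$ solves the heat equation in $y$, with initial value at most $CMr^{1-d}\one_{\{|y|\le r\}}$. Hence $\bar z\le CM\tau^{-(d-1)/2}e^{-|y|^2/(4\tau)}$, which proves \eqref{eq:Z}.

For $\psi=|y|^2+(x_1)_-^2$, we have $\partial_1\psi\le0$ and $\Delta\psi+b\,\partial_1\psi\le C+\psi$. So \eqref{eq:mom} follows from \eqref{eq:test} and Gronwall's inequality.

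By \eqref{eq:cones}, $z(\cdot,0)$ vanishes on $\overline\Omega$. For \eqref{eq:cost}, it is thus enough to show that $\int_\Sigma z^2\le C\sqrt M$. Since $\tau^2\le C\sigma$,
\begin{equation}\label{eq:tail}
Z^2\le CM\tau^{-3}e^{-|y|^2/(4\tau)} .
\end{equation}
The part of $\Sigma$ with $|y|\ge\rho$ therefore contributes at most $CM$. We also note that, uniformly in $r$,
\begin{equation}\label{eq:Zint}
\int_0^T\!\!\int\sigma^{-1/2}Z\,dy\,dt\le C\sqrt M\int_0^T\frac{(t+r^2)^{(d-1)/4}}{t+r^4}\,dt\le C\sqrt M .
\end{equation}

Consider one of the graphs $x_1=g(y)$, with $g$ extended to an $L$-Lipschitz function on $\R^{d-1}$. Its regularization $g^\sigma=e^{\sigma\Delta_y}g$ satisfies
\[
|g^\sigma-g|\le C\sqrt\sigma,\qquad|\nabla g^\sigma|\le L,\qquad|\partial_\sigma g^\sigma|=|\Delta g^\sigma|\le C/\sqrt\sigma .
\]
Let $X=(x_1-g^\sigma(y))/\sqrt\sigma$ and $\psi=\tanh X$. Then
\[
\partial_1\psi=\sigma^{-1/2}\sech^2X,\qquad|\partial_t\psi+\Delta\psi+b\,\partial_1\psi|\le C\sigma^{-1}(1+|X|)\sech^2X .
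\]
The last integral in \eqref{eq:test} is thus at most $C\sigma^{-1/2}\int Z\,dy$ in absolute value. By \eqref{eq:Zint},
\begin{equation}\label{eq:flux}
\int_0^T\!\!\int_{\R^d}\sigma^{-1/2}z^2\sech^2X\,dx\,dt\le4M+C\sqrt M .
\end{equation}
We have $|X|\le C$ for $g(y)-\sqrt\sigma<x_1<g(y)$, and $\partial_1(z^2)\le CZ/\sigma$ by \eqref{eq:ol}. Averaging over this interval gives
\[
z(g(y),y,t)^2\le C\sigma^{-1/2}\int_\R z^2\sech^2X\,dx_1+C\sigma^{-1/2}Z(y,t).
\]
By \eqref{eq:Zint} and \eqref{eq:flux}, each graph contributes at most $C\sqrt M$.
\end{proof}

The bound \eqref{eq:cost} does not depend on $r$. We shall fix a small $M$ and let $r\to0$.

\subsection{The two-dimensional case}
The next theorem shows that neither endpoint can be included in Theorem \ref{thm:2d}.

\begin{Theorem}\label{thm:bad2}
Let $d=2$. There are networks $v_n\in\mathcal F$ such that
\[
\E(v_n)\to0,\qquad\|v_n-u\|_{L^{7/3}(Q)}\to\infty,\qquad\|v_n-u\|_{L^2(0,T;H^{1/4}(\Omega))}\to\infty .
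\]
\end{Theorem}
\begin{proof}
Let $r^2\le t\le c_0M^2$, where $c_0\le\min\{1,T\}$ is chosen below. Put $\ell=\sqrt M\,t^{1/4}$, so that $\sqrt t\le\ell\le M$, and let $\Lambda^2=\sup_{[0,t]}M^{-1}\int zx_1^2\,dx$. We use \eqref{eq:test} with $\psi=x_1^2$, together with the bound $\|z(t')\|_{L^\infty}\le C\sqrt M\,t'^{-3/4}$ from \eqref{eq:Z}. This gives
\[
\Lambda^2\le r^2+2t+\Lambda\int_0^t\big(\|z(t')\|_{L^\infty}+C\big)\,dt'\le3\ell^2+C\Lambda\ell ,
\]
and hence $\Lambda\le C\ell$. By \eqref{eq:mom} and Chebyshev's inequality, there is $K$, independent of $c_0$, such that the rectangle $\{|y|\le K\sqrt t,\ -K\sqrt t\le x_1\le K\ell\}$ has mass at least $3M/4$. The strip $\{|x_1|\le LK\sqrt t\}$ has mass at most
\[
C\sqrt t\int Z\,dy\le C\sqrt M\,t^{1/4}\le Cc_0^{1/4}M,
\]
which is at most $M/4$ for small $c_0$. Hence
\[
D_t=\{|y|\le K\sqrt t,\ LK\sqrt t<x_1\le K\ell\}
\]
has mass at least $M/2$ and area at most $C\sqrt M\,t^{3/4}$. If $KM<\rho$, then $D_t\subset\Omega$ by \eqref{eq:cones}. H\"older's inequality yields
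\[
\int_{D_t}z^{7/3}\ge cM^{5/3}t^{-1},\qquad\int_{D_t}z^2\ge cM^{3/2}t^{-3/4}.
\]
Next, take a bounded extension from $H^{1/4}(\Omega)$ to $H^{1/4}(\R^2)$, and use the embedding $H^{1/4}(\R)\subset L^4(\R)$ in the variable $y$. Since $D_t$ has width $2K\sqrt t$, we obtain $\int_{D_t}z^2\le Ct^{1/4}\|z(t)\|_{H^{1/4}(\Omega)}^2$. Integration in $t$ now gives
\begin{equation}\label{eq:log}
\int_Qz^{7/3}\ge cM^{5/3}\log\frac{c_0M^2}{r^2},\qquad\int_0^T\|z\|_{H^{1/4}(\Omega)}^2\,dt\ge cM^{3/2}\log\frac{c_0M^2}{r^2}.
\end{equation}

Given $n$, choose $b$ so close to $u$ in $W$ that $\E(b)<1/n$. By \eqref{eq:cost}, we can fix $M<\rho/K$ with $\E(b+z)<1/n$ for all $r$. By \eqref{eq:log}, both norms of $b+z-u$ exceed $n$ when $r$ is small. These three strict inequalities define an open subset of $W$. As it is non-empty, it contains a network $v_n$.
\end{proof}

\subsection{The three-dimensional case}
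Here a jet of arbitrarily small mass crosses the whole domain in an arbitrarily short time.

\begin{Theorem}\label{thm:bad3}
Let $d=3$. There are networks $v_n\in\mathcal F$ with $\E(v_n)\to0$ such that, for every ball $B\subset\Omega$, every non-empty open interval $J\subset(0,T)$ and every $p>2$,
\begin{equation}\label{eq:blow}
\|v_n-u\|_{L^2(J;L^p(B))}\to\infty\qquad\text{and}\qquad\|v_n-u\|_{L^p(J;L^2(B))}\to\infty .
\end{equation}
In particular, the errors diverge in $L^p(B\times J)$, in $L^\infty(J;L^2(B))$, and in $L^2(J;H^s(B))$ for every $s>0$.
\end{Theorem}
\begin{proof}
\emph{Step 1: the jet passes the ball.} Fix $B\Subset\Omega$, $b$ and $M$. The axis $\{y=0\}$ meets $B$, so there are $0<\alpha<\alpha'$ such that $B$ contains
\[
\mathcal T_r=\{\alpha<x_1<\alpha',\ |y|<r^{1/4}\}
\]
for all small $r$. Let $\Pi=\{-1<x_1<\alpha'\}$. From \eqref{eq:test} with $\psi=\tanh x_1$, we get
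\begin{equation}\label{eq:slab}
\int_0^r\!\!\int_\Pi z^2\le CM .
\end{equation}
Suppose that $\Pi$ has mass at least $M/4$ at all times $t\in[r^2,r]$. By \eqref{eq:mom}, the set $\Pi\cap\{|y|\le K\sqrt t\}$ then has mass at least $M/8$ for a suitable $K$. Its volume is at most $Ct$, so that $\int_\Pi z(t)^2\ge cM^2/t$. With \eqref{eq:slab}, this gives $M\log(1/r)\le C$, which is false for small $r$.

Thus $\Pi$ has mass less than $M/4$ at some time $t_1\le r$. At that time, $\{x_1\le-1\}$ has mass at most $CMr\le M/4$ by \eqref{eq:mom}. It follows that $\{x_1\ge\alpha'\}$ has mass at least $M/2$.

\emph{Step 2: concentration.} Let $\psi(x_1)$ be smooth and non-decreasing, with $\psi=0$ for $x_1\le\alpha$ and $\psi=1$ for $x_1\ge\alpha'$. Integrating \eqref{eq:test} over $(0,t_1)$, we find
\[
\frac M2\le C\int_0^r\!\!\int_{\{\alpha<x_1<\alpha'\}}z^2+CMr .
\]
For $t\le r$ we have $\tau\le2r$, and \eqref{eq:tail} gives $\int_{\{|y|\ge r^{1/4}\}}Z^2\,dy\le CM\tau^{-2}e^{-c/\sqrt\tau}\le CM$. Therefore, for small $r$,
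\[
\int_0^r\!\!\int_{\mathcal T_r}z^2\ge cM .
\]
Both $|\mathcal T_r|$ and the length of $(0,r)$ tend to zero. By H\"older's inequality, the norms of $z$ in $L^2(0,r;L^p(B))$ and $L^p(0,r;L^2(B))$ tend to infinity as $r\to0$, for every $p>2$.

\emph{Step 3: superposition.} The jet may be started at any time $t_0\in[0,T)$ and extended by zero to $t<t_0$. Since its initial value vanishes on $\overline\Omega$, the extension belongs to $W$, and \eqref{eq:cost} remains valid.

Enumerate the cylinders $B_i\times J_i\Subset Q$ with rational centres, radii and endpoints. Fix $n$ and put $p_n=2+1/n$. For $k\ge0$, let $O_k$ be the set of $v\in W$ with $\E(v)<1/n$ for which the norms of $(v-u)_+$ in $L^2(J_i;L^{p_n}(B_i))$ and $L^{p_n}(J_i;L^2(B_i))$ exceed $n$ for $1\le i\le k$. Each $O_k$ is open in $W$, and $u\in O_0$.

If $O_k$ is non-empty, it contains the restriction of some $b\in C_c^\infty(\R^{4})$. Add to $b$ a jet through $B_{k+1}$, started at a time in $J_{k+1}$. The first $k$ conditions persist because $z\ge0$. Choosing first $M$ and then $r$ small, we obtain $b+z\in O_{k+1}$ from \eqref{eq:cost} and Step 2.

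By induction, $O_n$ is non-empty, so it contains a network $v_n$. Every cylinder $B\times J$ contains some $B_i\times J_i$, and $p_n<p$ for large $n$. Hence \eqref{eq:blow} follows from H\"older's inequality. The last assertion follows from H\"older's and Sobolev's inequalities.
\end{proof}

\begin{Remark}
Theorem \ref{thm:bad3} shows that the condition $q>2$ in Theorem \ref{thm:int}(b) cannot be relaxed to $q=2$. Moreover, if $u$ is the restriction of a smooth function, we may take $b=u$. Then $u+z$ satisfies the differential equation and the initial condition exactly. The failure in both dimensions is therefore caused by the boundary term alone, and it is not removed by measuring the other two terms of \eqref{eq:loss} in stronger norms.
\end{Remark}

\end{document}
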